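# Logarithmic losses of regularized neural network estimators and a threshold at smoothness three

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study penalized least squares on $[-1,1]$ over feed forward neural networks (FNNs) with one logistic hidden layer and free inner weights. The responses are bounded, the regression function has Hölder smoothness $r>1$, and the outer coefficients have $\ell_1$ norm at most $\sqrt n$. For the uniform design and the best nonrandom tuning, the quadratically penalized estimator of Zhao and Yu misses the minimax rate by a factor $(\log n)^{2r/(2r+1)+o(1)}$. An $\ell_1$ penalty has the same loss when $r>3$, but loses at most a power of $\log\log n$ when $r\le3$. For certain design densities vanishing at the endpoints, no symmetric convex penalty avoids the logarithmic loss, even if the width and the penalty are chosen from the data.**

## I. Introduction

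Let $(x_i,y_i)$, $1\le i\le n$, be independent observations from a probability measure $\rho$ on $X\times[-3,3]$, where $X=[-1,1]$. Write $\rho_X$ for the marginal, $f_\rho$ for the regression function, $\|\cdot\|$ for the norm of $L^2_{\rho_X}$, and $\|\cdot\|_n$ for its empirical version.

With $\sigma(u)=1/(1+e^{-u})$, let $\mathcal H(m,B)$ consist of the networks
$$f(x)=\sum_{j=1}^m c_j\sigma(a_jx+b_j),\qquad a_j,b_j\in\mathbb R,\quad \|c\|_1\le B .$$
A network always comes with its coefficient vector $c=c(f)$. The estimator $f_z$ is any element of $\mathcal H(m,L_n)$ at which
$$\varepsilon_z(f)+\lambda\|c(f)\|_p^p,\qquad \varepsilon_z(f):=\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2, \tag{1}$$
is within $1/n$ of its infimum. Zhao and Yu [1] gave an upper bound for its error when $p=2$. We ask how good any such bound can be, and whether another penalty on $c$ does better.

Let $r=k+\theta>1$, with $k$ an integer and $0<\theta\le1$. The ball $\mathcal F_r$ consists of the functions whose derivatives of orders $0,\dots,k$ are bounded by $1$ and whose $k$-th derivative is $\theta$-Hölder with constant $1$. Its minimax rate for the squared error is $n^{-2r/(2r+1)}$ [2].

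The classical rates for sigmoidal networks contain logarithmic factors [3], [4]. Such factors were recently removed for deep networks with other activations [5], [6], [7]. For one logistic layer, the known approximation lower bound is of order $(m\log m)^{-r}$ [8] (see also [9]). Even together with a sample error $m\log n/n$, it does not exclude the minimax rate. We know of no published lower bound that covers all tunings of (1).

Theorems 2 and 3 below determine the exponent of the logarithm. For the uniform design and the best nonrandom choice of $m$, $\lambda$ and $L_n\in[3,\sqrt n]$, the worst-case rate in probability is $n^{-2r/(2r+1)}(\log n)^{\vartheta+o(1)}$, where $\vartheta$ is as follows.

| Penalty | $1<r\le3$ | $r>3$ |
|---|---|---|
| $p=2$, as in [1] | $2r/(2r+1)$ | $2r/(2r+1)$ |
| $p=1$ | $0$ | $2r/(2r+1)$ |

Our lower bounds compare the best fit near $f_\rho$ with a better fit elsewhere, in the spirit of [10]. The better fit selects the largest noise averages, a device familiar from model selection [11]. The closest antecedent of the upper bound is the result of Gao, Han and Zhang [12] that monotonicity reduces the cost of a free jump from $\log n$ to $\log\log n$. Here $f_\rho$ need not be monotone, but the $\ell_1$ penalty, like a total variation penalty [13], discourages nearby steep neurons from cancelling.

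## II. Logistic Networks and Their Coefficient Norm

Throughout, $n$ is large and $\ell=\lceil10\log n\rceil$. The integer $N$ satisfies $n^{1/(2r+2)}\le N\le n^{1/(2r+1)}$, and $\epsilon=N^{-r}$, so that $n\epsilon^2\ge N$. Constants $C$ depend only on $r$ and the design density. The variation of $u$ on $J$ is $V_J(u)$, and $V=V_X$.

Write $\sigma_{a,t}(x)=\sigma(a(x-t))$ for the neuron with slope $a$ and center $t$, and put $\kappa_a(x)=a\sigma'(ax)$. For points $\mathbf s=(s_0<\dots<s_K)$ of $X$, define
$$\Gamma_{\mathbf s}(f)=\max\Big\{V_{\mathbf s},\ \tfrac12\big(V_{\mathbf s}+|f(s_0)+f(s_K)|\big)\Big\},\qquad V_{\mathbf s}=\sum_k|f(s_{k+1})-f(s_k)| .$$
Define $\Gamma(f)$ in the same way from $V(f)$ and $f(\pm1)$. Note that $\Gamma\le2$ on $\mathcal F_r$.

*Proposition 1:* (a) We have $|\sigma(z)|\le1$ for $|\operatorname{Im}z|\le\pi/2$. The Taylor polynomial of degree $3\ell$ at a real point $u_0$ is within $2e^{-\ell}$ of $\sigma$ on $[u_0-1,u_0+1]$.

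(b) We have $e^{-4|\omega|}\le\hat\kappa_1(\omega)\le Ce^{-|\omega|}$. If $a>0$ and $\zeta$ has density $1/(2\pi\cosh(x/2))$, then $\sigma_{a,t}=E\,\sigma_{2a,\,t+\zeta/(2a)}$.

(c) Every network satisfies $\Gamma_{\mathbf s}(f)\le\|c(f)\|_1$.

(d) Let $\sigma_1,\dots,\sigma_m$ be neurons and $B=\sum|c_j|$. Then $\beta+\sum c_j(\sigma_j-\frac12)$ is a network with $2m+1$ neurons and coefficient norm arbitrarily close to $\max\{B,B/2+|\beta|\}$. If $\beta=0$, then $2m$ neurons and norm $B$ suffice.

**Proof.** In the strip, $\operatorname{Re}(1+e^{-z})\ge1$, and Cauchy's estimates give (a). Part (b) follows from the classical formulas $\hat\kappa_1(\omega)=\pi\omega/\sinh\pi\omega$ and $\hat\kappa_1(2\omega)=\hat\kappa_1(\omega)/\cosh\pi\omega$. For (c), $\Gamma_{\mathbf s}$ is a seminorm that is at most $1$ on monotone functions with values in $[0,1]$. For (d), use
$$\sigma(u)-\tfrac12+\tfrac\theta2=\tfrac{1+\theta}2\sigma(u)-\tfrac{1-\theta}2\sigma(-u),\qquad|\theta|\le1 .$$
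This absorbs any constant of modulus at most $B/2$. One neuron with zero slope and large threshold supplies the rest. ∎

A neuron that straddles an endpoint wastes part of its coefficient. The next lemma removes this waste.

*Lemma 1:* Let $1\le a\le n$, let $u$ be measurable with $|u|\le C$ on $\mathbb R$, and let $J=[x_-,x_+]\subset X$. Let $U$ be the primitive of $1_J\cdot(\kappa_a*u)$ with $U(-1)+U(1)=0$. Then $U$ is within $n^{-2}$ on $X$ of a sum $\sum c_j(\sigma_j-\frac12)$ with at most $C(a\ell+\ell^3)$ terms and
$$\sum|c_j|\le\int_J\kappa_a*|u|\,dx+n^{-2}.$$

**Proof.** Let $\pi_J$ be the projection onto $J$, and put $\Pi g=g\circ\pi_J-\frac12(g(x_-)+g(x_+))$. Call $\sigma_{a',t}$ *separated* if $a'\operatorname{dist}(t,\{x_\pm\})\ge\ell$. In that case $\Pi\sigma_{a',t}$ is within $2e^{-\ell}$ of $1_J(t)(\sigma_{a',t}-\frac12)$.

Put $a_k=2^ka$, $t_0=t$ and $t_k=t_{k-1}+\zeta_k/a_k$, with independent copies $\zeta_k$ of $\zeta$. Let $\tau$ be the first $k\ge0$ for which $\sigma_{a_k,t_k}$ is separated, capped at $2\ell$. By Proposition 1(b) and optional stopping,
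$$U=\int u(t)\,\Pi\sigma_{a,t}\,dt=\int u(t)\,E\,\Pi\sigma_{a_\tau,t_\tau}\,dt .$$
Discard the starting points $|t|>1+\ell$, the paths with $|\zeta_k|>4\ell$ for some $k\le2\ell$, and the paths that end unseparated. By translation invariance, the last set has $dt\otimes P$ measure at most $4\ell\,4^{-\ell}$. Discard also the paths with $t_\tau\notin J$. Up to an error $O(\ell e^{-\ell})$, the function $U$ is now a signed mixture of the retained functions $\sigma_{a_\tau,t_\tau}-\frac12$. Each of them increases by at least $1-2e^{-\ell}$ on $J$. Hence the mixture has total mass at most $(1-2e^{-\ell})^{-1}\int_J\kappa_a*|u|$.

A retained neuron either has slope $a$ and center in $J$, or has slope $a_k$ and center within $6\ell/a_k$ of $x_\pm$. By Proposition 1(a), the neurons of slope $a'$ centered in an interval of length $d$ lie within $2e^{-\ell}$ of a space of piecewise polynomials of dimension $C\ell(a'd+\ell)$. So all retained neurons lie that close to one space of dimension $C(a\ell+\ell^3)$. Carathéodory's theorem, applied to the signed approximants in this space, gives a finite sum with no larger mass. ∎

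The order $N^{-r}$ in the next theorem is classical [14]. What we need is the almost minimal coefficient norm.

*Theorem 1:* Put $\Delta=\ell^6N^{1-r}$ if $r\le3$, and $\Delta=\ell^2/N$ if $r>3$. For each $f\in\mathcal F_r$ there is a network $g$ with at most $CN$ neurons such that
$$\|g-f\|_{L^2(X,dx)}\le C\epsilon,\qquad \|c(g)\|_1\le\Gamma(f)+C\Delta\le3 .$$

**Proof.** Extend $f$ to a $2\pi$-periodic function $F$ of Hölder norm at most $C$. Put $a=N/\ell$, $F_1=\kappa_a*F$ and $F_2=F-F_1$.

The function $y\mapsto\int_X|F'(x-y)|\,dx$ has a derivative that is Hölder of order $\min\{r-1,1\}$. Since $\kappa_a$ is even,
$$\int_X\kappa_a*|F'|\le V(f)+Ca^{-\min\{r,2\}}\le V(f)+C\Delta .$$
So Lemma 1 approximates $F_1-\frac12(F_1(-1)+F_1(1))$ with $CN$ terms of total mass at most $V(f)+C\Delta$.

Evenness also gives $\|F_2'\|_\infty\le C\ell^2N^{1-\min\{r,3\}}$. Let $S$ be the Fourier sum of $F_2$ of degree $N$. By Jackson's theorem, $\|F_2-S\|_{L^2}\le C\epsilon$. Take $(\theta,d)=(\log\ell,7)$ if $r\le3$, and $(\theta,d)=(\frac14\log N,\lceil4r\rceil+1)$ otherwise. Put $a'=N/\theta$, and let $u$ be the trigonometric polynomial with $\kappa_{a'}*u=S'$. Then $\|u\|_{L^2}\le e^{4\theta}\|S'\|_{L^2}\le C\Delta$.

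Let $t_j=2\pi j/(dN)$ and $c_j=2\pi u(t_j)/(dN)$. These nodes integrate $u^2$ exactly, so $\sum|c_j|\le C\Delta$ over one period. The function $\sum_{j\in\mathbb Z}c_j\kappa_{a'}(\cdot-t_j)$ has Fourier coefficient $\hat u(k)\hat\kappa_1((k+idN)/a')$ at the frequency $k+idN$, where $|k|\le N$ and $i\in\mathbb Z$. The terms with $i=0$ give $S'$. Hence a primitive of this function is within $C\Delta e^{-(d-1)\theta}/N\le C\epsilon$ of $S$ in $L^2$. The nodes outside $[-\pi,\pi]$ contribute only $O(e^{-a'})$ to the derivative on $X$.

Thus $F_2$ is within $C\epsilon$ in $L^2(X)$ of $\beta+\sum c_j(\sigma_j-\frac12)$, with $CN$ terms of mass at most $C\Delta$. Both functions oscillate by at most $C\Delta$, so $|\beta-F_2(\pm1)|\le C\Delta$. Add the two approximations and apply Proposition 1(d). ∎

## III. Main Results

Let $\mathcal P_r$ be the set of measures $\rho$ with uniform marginal and $f_\rho\in\mathcal F_r$. A *tuning* is a nonrandom triple $m\ge1$, $\lambda\ge0$, $3\le L_n\le\sqrt n$. Put
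$$\psi_n(t)=(t/n)^{2r/(2r+1)} .$$
"With high probability" (w.h.p.) means with probability tending to $1$, uniformly in the tunings and measures concerned.

*Theorem 2:* Suppose that $p=2$ and $r>1$, or that $p=1$ and $r>3$. For every tuning there is $\rho\in\mathcal P_r$ such that, w.h.p., every $f_z$ satisfies
$$\|f_z-f_\rho\|^2\ge C^{-1}\,\psi_n\!\left(\frac{\log n}{\log\log n}\right). \tag{2}$$

*Theorem 3:* (a) Let $p=1$ and $1<r\le3$. Take $N=\lfloor(n/\log\log n)^{1/(2r+1)}\rfloor$, $m=\lceil CN\rceil$ with $C$ from Theorem 1, $\lambda=\ell^{-6}N^{-1-r}$ and $L_n=3$. For every $\rho\in\mathcal P_r$, w.h.p., every $f_z$ satisfies
$$\|f_z-f_\rho\|^2\le C\psi_n(\log\log n).$$

(b) Let $r>1$. Take $N=\lfloor(n/\log n)^{1/(2r+1)}\rfloor$, $m=\lceil CN\rceil$, $\lambda=0$ and $L_n=3$. If $f_\rho\in\mathcal F_r$ and $\rho_X$ has a bounded density, then w.h.p. every $f_z$ satisfies $\|f_z-f_\rho\|^2\le C\psi_n(\log n)$.

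The marginal in [1] is arbitrary, and in that generality the improvement in Theorem 3(a) is impossible. Call $\Omega:\mathbb R^m\to[0,\infty]$ a *symmetric convex penalty* if it is convex, vanishes at $0$, and is invariant under permutations and sign changes of the coordinates. Infinite values allow constraints such as $\|c\|_1\le L_n$.

*Theorem 4:* Let $r>1$, and let $\rho_X$ have density proportional to $(1-x^2)^\alpha$, where $\alpha>(r+1)/(r-1)$. For each large $n$ there is $\rho$ with this marginal and $f_\rho\in\mathcal F_r$ for which the following holds w.h.p. For all $m$ and all symmetric convex penalties $\Omega$ simultaneously, (2) holds for every network $f_z$ that minimizes $\varepsilon_z+\Omega$ to within $1/n$ over networks with $m$ neurons and has $\|c(f_z)\|_1\le\sqrt n$.

*Remark 1:* The condition $L_n\ge3$ is the condition $L_n\ge L$ of [1]. The bound in [1, Theorem 4] tends to zero only if $L_n=o(n^{1/4})$, so the restriction $L_n\le\sqrt n$ covers its whole useful range.

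## IV. Preliminaries

We use Warren's theorem [15]: $S$ real polynomials of degree at most $d$ in $k\le S$ variables take at most $(4edS/k)^k$ sign vectors with no zero entry. Subtracting a small constant shows that the bound persists when zeros are counted as negative. Sign counting is also the method of [8], and local Taylor expansions of sigmoids are used in [16].

*Lemma 2:* Partition a subinterval of $X$ into $R\ge3m$ cells of length at least $1/n$, and let $\bar f_k$ be the Lebesgue average of $f$ on the $k$-th cell. Fix $S\ge R$ pairs $(k_i,\theta_i)$. There is a set of at most $(S\ell/m)^{Cm}$ vectors $\eta\in\{\pm1\}^S$ such that every $f\in\mathcal H(m,\sqrt n)$ satisfies, for one of them,
$$\eta_i(\bar f_{k_i}-\theta_i)\ge-n^{-8}\quad\text{for all }i .$$

**Proof.** We list $CR\ell^3$ polynomial maps $\mathbb R^2\to\mathbb R^R$ of degree at most $3\ell$, such that the averages of any neuron are within $2e^{-\ell}$ of a value of one of them. Since $\sigma(-u)=1-\sigma(u)$, we may assume $a\ge0$.

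If $a\le e^{-\ell}$, use $(\alpha,\dots,\alpha)$. If the window $|x-t|<\ell/a$ meets at most two cells, use a map $(0,\dots,0,\alpha,\beta,1,\dots,1)$.

Otherwise the window contains a cell, and $e^{-\ell}<a\le2\ell n$. Round $a$ down to a power $a_0$ of $1+1/(4\ell)$, and round $t$ to $t_0\in(4a_0)^{-1}\mathbb Z$. There are $O(\ell^2)$ choices of $a_0$, and then $O(R\ell)$ choices of $t_0$. With $u_0=a_0(x-t_0)$, we have
$$a(x-t)=u_0+\alpha u_0+\beta,\qquad0\le\alpha\le\frac1{4\ell},\quad|\beta|\le\frac12 .$$
Where $|u_0|\le2\ell$, use the Taylor polynomial at $u_0$. Elsewhere use $\sigma(u_0)$. Averaging over the cells gives the required map.

It follows that the averages of $f$ are within $n^{-8}$ of $\sum c_jP_j(\alpha_j,\beta_j)$, for one of at most $(CR\ell^3/m)^m$ multisets $\{P_j\}$ of listed maps. Apply Warren's theorem in $3m$ variables to each multiset. ∎

*Lemma 3:* Let $m_0=\lfloor\gamma_0N/\log\log n\rfloor$, with a small absolute constant $\gamma_0>0$. There is $g_N\in\frac12\mathcal F_r$, supported in $[-\frac12,\frac12]$ and bounded by $\epsilon/2$, such that
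$$\int_{-1/2}^{1/2}(f-g_N)^2dx\ge\epsilon^2/C\qquad\text{for all }f\in\mathcal H(m_0,\sqrt n).$$

**Proof.** Apply Lemma 2 to $N$ equal cells, with zero thresholds. It gives at most $e^{N/16}$ sign vectors. A Hamming ball of radius $N/4$ occupies at most a fraction $e^{-N/8}$ of the cube. So some $v\in\{\pm1\}^N$ differs from each of these vectors in more than $N/4$ places.

On the $k$-th cell, let $g_N$ be $v_k\epsilon$ times a rescaled copy of a fixed small smooth nonnegative bump. Then $v_k(\overline{g_N})_k\ge\epsilon/C$ for all $k$, while $v_k\bar f_k\le n^{-8}$ on a quarter of the cells. ∎

In the rest of this section, $\rho_X$ has a bounded density and $f_\rho\in\mathcal F_r$. Put $\xi_i=y_i-f_\rho(x_i)$ and $W(u)=\frac1n\sum\xi_iu(x_i)$. Let $T$ denote truncation to $[-4,4]$. We always write $h=f-f_\rho$. The *gain* of $f$ is
$$G(f):=\varepsilon_z(f_\rho)-\varepsilon_z(f)=2W(h)-\|h\|_n^2\le2W(Th), \tag{3}$$
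where the inequality uses $|\xi_i|\le4$.

*Lemma 4:* W.h.p., every interval $J$ with $\rho_X(J)\ge\log^2n/n$ contains between $n\rho_X(J)/2$ and $2n\rho_X(J)$ sample points. Moreover, for every partition of $X$ into such intervals, with averaging operator $P$, every integer $1\le D\le n/\log^2n$, and every absolutely continuous $u$,
$$|W(u-Pu)|\le C\sum_J\sqrt{\rho_X(J)\log n/n}\;V_J(u), \tag{4}$$
$$|W(u)|\le C\sqrt{\log n/(nD)}\,\big(V(u)+D\|u\|\big), \tag{5}$$
$$\|u\|\le C\|u\|_n+C\epsilon V(u),\qquad\|u\|_n\le C\|u\|+C\epsilon V(u). \tag{6}$$

**Proof.** The counts follow from Chernoff's bound for the intervals whose endpoints are quantiles of order $i/n$. By Hoeffding's inequality, given the design, w.h.p. the noise sum over any $k$ consecutive design points has modulus at most $C\sqrt{k\log n}$.

In each $J$ choose $x_J$ where $u=Pu$, and write $u(x_i)-u(x_J)=\int_{x_J}^{x_i}u'$. This gives (4). For (5), take $D$ cells of equal mass and bound $W(Pu)$ by the cell sums. For (6), take $D=\lfloor n/\log^2n\rfloor$. The two norms of $Pu$ are comparable, and both squared norms of $u-Pu$ are at most $2V(u)^2/D$. ∎

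For nonrandom $u$, and for a nonrandom network $g$ with $V(g)\le3$, Chebyshev's inequality and (6) give, w.h.p.,
$$|W(u)|\le\|u\|^2+\epsilon^2,\qquad G(g)\ge-C\big(\|g-f_\rho\|^2+\epsilon^2\big). \tag{7}$$

*Lemma 5:* Fix $t>0$. W.h.p., for all $m\le n$ and $f\in\mathcal H(m,\sqrt n)$,
$$W(Th)\le\frac{Cm\log n}{tn}+16te^{16t}\|h\|^2 ,$$
where $C$ does not depend on $t$.

**Proof.** Obtain $\tilde f$ from $f$ by rounding $x$ to a multiple of $n^{-6}$, and rounding each neuron's output and each coefficient to a multiple of $n^{-3}$. A rounded neuron is determined by the position of $(a,b)$ relative to $O(n^9)$ lines. So there are at most $n^{Cm}$ functions $u=T(\tilde f-f_\rho)$. Each satisfies $Ee^{t\xi_1u(x_1)}\le1+8t^2e^{16t}\|u\|^2$. By Markov's inequality and a union bound, w.h.p. all of them satisfy
$$W(u)\le\frac{Cm\log n}{tn}+8te^{16t}\|u\|^2 .$$

Since $|v\sigma'(v)|\le1$, we have $|f-\tilde f|\le1/n$ except within $n^{-3}/2$ of the centers. This exceptional set has mass $O(n^{-2})$. W.h.p. the design points are more than $n^{-3}$ apart, so it contains at most $m$ of them. Therefore $|W(Th)-W(u)|\le36m/n$ and $\|u\|^2\le2\|h\|^2+Cn^{-2}$. These errors are absorbed for large $n$. ∎

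## V. Proofs of the Main Theorems

### A. Lower bounds

In this part, $y_i=f_\rho(x_i)+\xi_i$ with independent random signs $\xi_i$, and
$$N=\big\lfloor(An\log\log n/\log n)^{1/(2r+1)}\big\rfloor$$
for a large constant $A$. Thus
$$n=N^{2r+1+o(1)},\qquad n\epsilon^2\le CA^{-1}m_0\log n . \tag{8}$$
Call $f$ *accurate* if $\|f-f_\rho\|\le\gamma_1\epsilon$, where $\gamma_1\le1$ is a sufficiently small constant. A network that is not accurate satisfies (2).

*Theorem 5:* Fix $\nu>0$ and a bounded design density, and let $A$ be large enough. Let $f_\rho\in\mathcal F_r$ with $\|f_\rho\|\le\epsilon$. W.h.p., for all $m\ge m_0$, all $B\in[N^{1-r+\nu},\sqrt n]$ and all accurate $f\in\mathcal H(m,B)$, there is a network $g$ with $m$ neurons such that
$$\|c(g)\|_\infty\le B/m,\qquad G(g)\ge G(f)+3\epsilon^2 .$$

**Proof.** Fix $0<\delta\le1/24$ with $6\delta(2r+1)<\nu$. Put
$$K=(nB^2)^{1/3},\qquad k=\lfloor\min\{m/2,Kn^{-\delta}\}\rfloor .$$
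By (8),
$$n^{1+4\delta}\epsilon^2\le K\le n^{2/3},\qquad n\epsilon^2\le CA^{-1}k\log n . \tag{9}$$

*A step function with large gain.* Divide $X$ into $\lceil kn^\delta\rceil$ cells of equal mass. Let $n_J$ and $S_J$ be the count and the noise sum of the cell $J$. By Lemma 4, $n_J\ge n^{1-\delta}/(4k)\ge n^{1/4}$. Given the design, the Berry–Esseen theorem shows that the independent events $S_J\ge\sqrt{\delta n_J\log n}$ each have probability at least $n^{-2\delta/3}$. At least $k$ of them occur, except with probability $\exp(-kn^{\delta/3}/8)$. So this holds w.h.p. for all $k\le n^{2/3}$.

Let $g_0=\frac12\sqrt{\delta\log n/n_J}$ on $k$ such cells, and $g_0=0$ elsewhere. By (6) and (7), applied to $f_\rho$,
$$G(g_0)\ge2W(g_0)-2\|g_0\|_n^2-C\epsilon^2\ge\frac{\delta k\log n}{2n}-C\epsilon^2 .$$
Also $k^2\|g_0\|_\infty^2\le k^3n^{\delta-1}\log n\le B^2/16$. Share each of the at most $2k$ jumps equally among $\lfloor m/(2k)\rfloor\ge m/(4k)$ neurons. All coefficients then have modulus at most $B/m$. As the slopes increase, these networks converge to $g_0$ at the sample points.

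*Accurate networks gain less.* If $m/2\le Kn^{-\delta}$, then $m\le3k$. Lemma 5, with a large $t=t(\delta)$, and (3) give
$$G(f)\le\frac{\delta k\log n}{4n}+C_\delta\,\epsilon^2 . \tag{10}$$
Otherwise, use $G(f)\le G(Tf)\le2W(Tf)+C\epsilon^2$, and apply (5) with $D=\lceil Kn^{2\delta}\rceil$. By (9),
$$nW(Tf)\le C\sqrt{\log n}\,\Big(K^{3/2}D^{-1/2}+\sqrt{Dn\epsilon^2}\Big)\le Ck\sqrt{\log n},$$
so (10) holds again. For large $A$, (9) now gives $G(g_0)\ge G(f)+4\epsilon^2$. ∎

**Proof of Theorem 2.** Put $\nu=(r-1)/5$ if $p=2$, and $\nu=\min\{1,(r-3)/20\}$ if $p=1$. Call the penalty *weak* if $\lambda/m\le N^{-2-2\nu}$ for $p=2$, or if $\lambda\le N^{-1-r-\nu}$ for $p=1$. In each case below we choose $f_\rho$, assume that $f_z$ is accurate, and reach a contradiction. Write $B=\|c(f_z)\|_1$.

*Case 1: $m\le m_0$.* Take $f_\rho=g_N$ and apply Lemma 3. From now on $m>m_0$.

*Case 2: the penalty is weak.* Take $f_\rho=0$. Apply Theorem 5 with the bound $\max\{B,N^{1-r+\nu}\}\le L_n$. The resulting $g$ belongs to $\mathcal H(m,L_n)$. Its penalty exceeds that of $f_z$ by at most $\epsilon^2$; for $p=2$ this uses $\|c(f_z)\|_2^2\ge B^2/m$. Hence $g$ lowers (1) by at least $2\epsilon^2>1/n$.

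*Case 3: $p=2$ and the penalty is not weak.* Take $f_\rho=\frac12+\gamma\epsilon\sin(2\pi Nx)$, with $\gamma$ so small that $f_\rho\in\mathcal F_r$. Let $s_k=s+k/(2N)$ for $0\le k\le N$. By averaging, some $s\in[1/(8N),3/(8N)]$ has $\sum|h(s_k)|\le8N\gamma_1\epsilon$. For $\gamma_1\le\gamma/100$, Proposition 1(c) gives $2B\ge1+\gamma N\epsilon$.

The constant $\frac12$ is a limit of networks with all $c_j=1/(2m)$. Compare $f_z$ with it, using (3), (7), and (5) with $D=\lceil1/\epsilon\rceil$:
$$\frac\lambda m\cdot\frac{\gamma BN\epsilon}2\le\frac\lambda m\Big(B^2-\frac14\Big)\le G(f_z)-G(\tfrac12)+\frac1n\le BN^{-(3r+1)/2+o(1)} .$$
Thus $\lambda/m\le N^{-2-(r-1)/2+o(1)}$, and the penalty is weak after all.

*Case 4: $p=1$, the penalty is not weak, and $m\le N^{1+3\nu}$.* Take $f_\rho(x)=x$ and $w=N^{-(1+r)/2-\nu}$. Since $r>3$, we have $\epsilon^2=o(w^3)$. So within $w$ of each endpoint there is a point where $|h|=o(w)$. Hence $B\ge2-3w$.

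Apply Lemma 1 with $a=1$, $u=1$ and $J=[-1+2w,1-2w]$. With Proposition 1(d), it gives a network $g$ with $C\ell^3\le m$ neurons, $\|c(g)\|_1\le2-4w+n^{-2}$ and $\|g-f_\rho\|^2\le Cw^3$. By Lemma 5 and (7),
$$\tfrac12N^\nu w^3\le\tfrac12\lambda w\le G(f_z)-G(g)+\frac1n\le N^{-2r+3\nu+o(1)}+Cw^3=O(w^3).$$
This is impossible.

*Case 5: $p=1$, the penalty is not weak, and $m>N^{1+3\nu}$.* Take $f_\rho(x)=\beta x$, and put
$$\beta=N^{1-r+3\nu},\qquad w=N^{-(2+5\nu)/3},\qquad k=\lceil N^{1+9\nu/4}\rceil .$$
Since $\beta^2w^3=N^\nu\epsilon^2$, the argument of Case 4 gives $B\ge B':=\beta(2-4w)$.

Divide $J=[-1+2w,1-2w]$ into $k$ equal cells. On each cell, let $g$ be the value of $f_\rho$ at the right endpoint if the noise sum is positive, and at the left endpoint otherwise. Outside $J$, put $g=f_\rho\circ\pi_J$. Then $g$ is nondecreasing from $-B'/2$ to $B'/2$. By Proposition 1(d), it is a limit at the sample points of networks with $2k+2\le m$ neurons and norm $B'$.

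Define the nonrandom function $g_0$ in the same way, using midpoints. Given a design as in Lemma 4, the absolute noise sums of the cells have a total with mean at least $\sqrt{nk}/C$ and variance at most $n$. So w.h.p. $W(g-g_0)\ge\beta/(C\sqrt{nk})$. Both $\|g-f_\rho\|_n^2$ and $|W(g_0-f_\rho)|$ are $O(\beta^2k^{-2}+\beta^2w^3)=O(N^{3\nu/2}\epsilon^2)$. Therefore
$$G(g)\ge N^{15\nu/8-o(1)}\epsilon^2 .$$
On the other hand, (3) and (5) with $D=\lceil N^{1+3\nu}\rceil$ give $G(f_z)\le\mu(B+4\beta)$, where $\mu=N^{-1-r-3\nu/2+o(1)}\le\lambda$. The definition of $f_z$ then yields
$$G(g)\le G(f_z)-\lambda(B-B')+\frac1n\le6\mu\beta+\frac1n=N^{3\nu/2+o(1)}\epsilon^2 .$$
This contradiction proves Theorem 2. ∎

**Proof of Theorem 4.** Put $w=N^{-2r/(2r+\alpha+1)}$ and $f_\rho=g_N+\gamma(x-1+w)_+^r$. For small $\gamma$, we have $f_\rho\in\mathcal F_r$ and $\|f_\rho\|\le\epsilon$. The condition on $\alpha$ says that $w^r=N^{1-r+2\nu}$ for some $\nu>0$.

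Suppose that $f_z$ is accurate, and let $B=\|c(f_z)\|_1$. By Lemma 3, $m>m_0$. Also $B\ge\frac12\gamma(w/2)^r\ge N^{1-r+\nu}$. Indeed, otherwise the interval $[1-w/2,1]$ alone would contribute $w^{2r+\alpha+1}/C=\epsilon^2/C$ to the squared error.

So Theorem 5 supplies a network $g$. Averaging over permutations and then over sign changes gives
$$\Omega(c(g))\le\Omega(B/m,\dots,B/m)\le\Omega(c(f_z)).$$
Thus $g$ lowers the objective by at least $3\epsilon^2>1/n$. The event used does not depend on $m$ or $\Omega$. ∎

### B. Upper bounds

Until the proof of Theorem 3(b), we use the assumptions and parameters of Theorem 3(a). To each $f\in\mathcal H(m,3)$ we attach a tree of half-open intervals. Write $kI$ for the concentric dilate of $I$. Starting from $X$, bisect $I$ whenever $|I|>N/n$ and at least one of the following holds:

1. $|I|>1/(100N)$, or $\operatorname{dist}(I,\{\pm1\})<100|I|$.
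2. More than $\ell$ neurons are centered in $5I$.
3. Some neuron centered in $5I$ has $1<|a_j||I|<\ell^7$.

There are at most $\ell$ levels. The three rules apply to $O(N)$, $O(m)$ and $O(m\log\ell)$ intervals, respectively. So the tree has between $N$ and $CN\log\ell$ leaves, and at most $\exp(CN\log\ell)$ trees can occur.

Call a leaf *regular* if $|I|>N/n$. A neuron is *steep for* a regular leaf $I$ if it is centered in $5I$ and $|a_j||I|\ge\ell^7$. Sum $|c_j|$ over the steep neurons with $a_jc_j>0$, and separately over those with $a_jc_j<0$. Let $q_I$ be the smaller of the two sums, and put $q(f)=\sum_Iq_I$. This quantity measures local cancellation.

*Lemma 6:* For every regular leaf,
$$V_I(h)\le C\ell^9\big(|I|^{-1/2}\|h\|_{L^2(3I)}+\epsilon\big)+2q_I .$$

**Proof.** Rescale so that $I=[-\frac12,\frac12)$, and put $H=\|h\|_{L^2(3I)}+\epsilon$. A neuron that is not steep either has $|a|\le1$, or has $|a|>1$ and center outside $5I$. In both cases it is analytic and bounded by an absolute constant on the rectangle $|\operatorname{Re}z|\le2$, $|\operatorname{Im}z|\le1$.

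Truncate the Chebyshev series of these neurons on $3I$, and subtract a Taylor polynomial of $f_\rho$. On $3I$ this gives $h=Q+S+v$, where $Q$ is a polynomial of degree at most $C\ell$, $S$ is the sum of the steep terms, and $|v|,|v'|\le C\epsilon$.

Remove from $3I$ the windows of radius $\ell^{-6}$ around the at most $\ell$ steep centers. Then remove the remaining components shorter than $\ell^{-4}$. The set $E$ that is left satisfies $|3I\setminus E|\le2\ell^{-3}$. On each of its components, $S$ is within $3e^{-\ell}$ of a constant.

For a polynomial $Q_0$ of degree $d$ on an interval $J$, the Nikolskii and Markov inequalities [17] state that
$$\|Q_0\|_\infty\le C(d+1)|J|^{-1/2}\|Q_0\|_{L^2(J)},\qquad\|Q_0'\|_\infty\le2d^2|J|^{-1}\|Q_0\|_\infty .$$
Applied on each component, they give $|h|\le C\ell^3H$ and $|Q'|\le C\ell^9H$ on $E$. On $3I$ we have $\|Q''\|_\infty\le C\ell^2\|Q'\|_\infty$, and every point is within $2\ell^{-3}$ of $E$. Hence $|Q'|\le C\ell^9H$ on all of $3I$.

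Choose points of $E$ on both sides of $I$. Between them, the increment of $S$ has modulus at most $C\ell^9H$. Separating the increasing and the decreasing terms shows that the variation of $S$ exceeds this modulus by at most $2q_I$. ∎

The next lemma shows that the $\ell_1$ norm charges for cancellation.

*Lemma 7:* Every $f\in\mathcal H(m,3)$ satisfies
$$\|c(f)\|_1\ge\Gamma(f_\rho)+\frac{q(f)}{10\ell}-CN\big(\|h\|+\epsilon\big).$$

**Proof.** Choose $s_0$ uniformly in $[-1,-1+N^{-2}]$, and take $-s_0$ as the last point of $\mathbf s$. The intermediate points are those of a uniformly shifted grid of mesh $1/N$. By the Schwarz inequality, $E\,\Gamma_{\mathbf s}(h)\le CN\|h\|$.

We claim that $\Gamma_{\mathbf s}(f_\rho)\ge\Gamma(f_\rho)-CN\epsilon$. The two end pieces cost $O(N^{-2})$, which is $O(N\epsilon)$ because $r\le3$. A cell loses variation only if $f_\rho'$ has a zero inside it. Pick one such zero in each of these cells, say $t_1<t_2<\cdots$. If $r\le2$, each cell loses at most $C\epsilon$. If $r>2$, it loses at most $C\epsilon+N^{-2}|f_\rho''(t_k)|$. By Rolle's theorem, $|f_\rho''(t_k)|\le(t_{k+1}-t_k)^{r-2}$ except for the last $k$. Concavity then gives $\sum|f_\rho''(t_k)|\le CN^{3-r}$, and the claim follows.

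By rule 1, for each regular leaf the interval $7I$ contains no point of $\mathbf s$ with probability at least $\frac12$. When this happens, withdraw coefficient mass $q_I/(5\ell)$ proportionally from its increasing steep terms, and the same mass from its decreasing steep terms. All these withdrawals are possible, because a neuron is steep for at most $5\ell$ leaves.

On $\mathbf s$, the two withdrawn jumps cancel up to exponentially small errors, leaving a constant of modulus at most $q_I/(5\ell)$. The seminorm $\Gamma_{\mathbf s}$ of a constant is its modulus. Applying Proposition 1(c) to the remaining terms, we obtain
$$E\,\Gamma_{\mathbf s}(f)\le\|c(f)\|_1-\frac{q(f)}{10\ell}+CNe^{-\ell}.$$
The triangle inequality for $\Gamma_{\mathbf s}$ completes the proof. ∎

*Theorem 6:* W.h.p., every $f\in\mathcal H(m,3)$ satisfies
$$W(h)\le C\epsilon\big(\|h\|+\epsilon\big)+C\ell^{-4}\lambda\,q(f).$$

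**Proof.** Cut each leaf into $\ell^{22}$ equal cells. Call the cells $J_1,\dots,J_R$, and let $P$ be their averaging operator. They are long enough for Lemma 4, and $N\ell^{22}\le R\le N\ell^{23}$.

Each point lies in $3I$ for at most $3\ell$ leaves, and $V(h)\le5$. So (4), Lemma 6 and the Schwarz inequality give
$$|W(h-Ph)|\le\frac{C\ell^{-21/2}}{\sqrt n}\left(\sqrt{\frac Nn}+\ell^{10}\sqrt N\big(\|h\|+\epsilon\big)+\frac{q(f)}{\sqrt N}\right).$$
The first term accounts for the leaves that are not regular. Since $N/n\le\epsilon^2$ and $(nN)^{-1/2}\le\ell^6\lambda$, this is within the asserted bound.

It remains to bound $W(Ph)=\langle v,Z\rangle$, where
$$v_k=\rho_X(J_k)^{1/2}\,\bar h_k,\qquad Z_k=\frac{1}{n\rho_X(J_k)^{1/2}}\sum_{x_i\in J_k}\xi_i .$$
Fix a tree and a radius $\varrho=2^j\epsilon\le8$, $j\ge0$. Consider the networks with this tree and $\|h\|\le\varrho$, so that $\|v\|_2\le\varrho$.

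Put $d=\varrho\sqrt m/R$. Apply Lemma 2 to the comparisons of each $v_k$ with the numbers $id$, $|i|\le\lceil R/m\rceil$. This gives at most $\exp(CN\log\ell)$ sign vectors. If two vectors $v$ have the same sign vector, their truncations at $\pm\varrho/\sqrt m$ differ by at most $3d$ in each coordinate. Choosing one truncated representative for each sign vector, we get $v=v'+v''+v'''$, where:

- $v'$ belongs to a fixed set of $\exp(CN\log\ell)$ vectors of norm at most $\varrho$.
- $v''$ has at most $m$ nonzero coordinates and norm at most $\varrho$. Using $\frac12$-nets, it lies in the convex hull of $\binom Rm5^m\le\exp(CN\log\ell)$ fixed vectors of norm at most $2\varrho$.
- $v'''$ lies in the cube $[-3d,3d]^R$, whose $2^R$ vertices have norm $3\varrho\sqrt{m/R}$.

Given a design with the counts of Lemma 4, Hoeffding's inequality shows that a fixed vector $u$ satisfies $\langle u,Z\rangle\le C\|u\|_2\sqrt{t/n}$, except with probability $e^{-t}$. Take $t=CN\log\ell$ for the first two families and $t=2R$ for the third. A union bound over the vectors, trees and radii gives, w.h.p.,
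$$W(Ph)\le C\sqrt{N\log\ell/n}\,\big(\|h\|+\epsilon\big)\le C\epsilon\big(\|h\|+\epsilon\big).\qquad∎$$

**Proof of Theorem 3.** Let $g$ be the network of Theorem 1 for $f_\rho$, and let $h=f_z-f_\rho$. The definition of $f_z$, (3) and (7) give, w.h.p.,
$$\|h\|_n^2\le2W(h)+C\epsilon^2+\lambda\big(\|c(g)\|_1-\|c(f_z)\|_1\big). \tag{11}$$

(a) By Theorem 1 and Lemma 7, the last term is at most $C\epsilon(\|h\|+\epsilon)-\lambda q(f_z)/(10\ell)$. Its negative part absorbs the term $C\ell^{-4}\lambda q(f_z)$ from Theorem 6. With (6), we obtain $\|h\|^2\le C\epsilon(\|h\|+\epsilon)$. Hence $\|h\|^2\le C\epsilon^2\le C\psi_n(\log\log n)$.

(b) Now $\lambda=0$ and $Th=h$. Apply Lemma 5 with a sufficiently small fixed $t$, and use (6) in (11). This gives $\|h\|^2\le C(m\log n/n+\epsilon^2)\le C\psi_n(\log n)$. ∎

## VI. Conclusion

For univariate logistic networks with $\|c\|_1\le\sqrt n$ and smoothness $r>1$, we have shown the following.

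1. Under the uniform design, no nonrandom tuning makes the estimator of [1] minimax. The exponent of its logarithmic loss is exactly $2r/(2r+1)$.
2. In the same setting, an $\ell_1$ penalty reduces this exponent to zero if $r\le3$, and leaves it unchanged if $r>3$.
3. For the designs of Theorem 4, the loss persists for every symmetric convex penalty and every data-driven choice of the parameters.

The exact powers of $\log\log n$ remain open, as does the effect of data-driven tuning under the uniform design.
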